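\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\epsilon}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\prob}{\operatorname{Prob}}

\title{Stable Sampling of Structured Infinite Unions of Subspaces Near the Minimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In finite dimensions, stable sampling of a signal that occupies $k$ out of $m$ subspaces takes a number of samples that grows without bound with $m$. Sub-Nyquist systems for analog signals are likewise designed for a fixed frequency range. In this paper we treat signals that occupy $k$ out of countably many shift-invariant subspaces, each with one generator, whose shifts are jointly orthonormal. Every periodic sampler is unstable on this union. We show that a time-varying sampler can nevertheless be uniformly stable at any rate above the necessary value of $2k$ samples per unit time. Its stability constants approach those of a Gaussian matrix acting on one fixed subspace. Its memory on the $i$th subspace is of order $\log(e+i/k)$, which is optimal at rates $O(k)$ and bounded stability ratio. With memory nearly linear in $i$, the same rate and constants are attained simultaneously for all signals whose coefficient array has rank at most $k$. For the sparse model we also give a second sampler of rate $(2+\eps)k$, with memory $O_\eps(k^4\log(2ki))$ and stability ratio $O_\eps(k)$. From its samples any chosen component is recovered by small linear programs, robustly to noise and modelling errors. As an application, multiband signals with a given number of bands and total bandwidth can be stably sampled at any rate above twice the Landau rate, with no bound on their carrier frequencies.
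\end{abstract}

\section{Introduction}

The classical sampling theorems tie the sampling rate to the number of degrees of freedom per unit time \cite{S49,L67}. They assume that the subspace containing the signal is known. When the signal is only known to lie in a union of subspaces, two further costs appear. Uniqueness can require twice as many samples \cite{LD08}. Stability can require an additional number of samples that is logarithmic in the number of subspaces \cite{BD09}.

Eldar and Mishali \cite{EM09} studied unions in which the signal lies in a sum of $k$ out of $m$ finite-dimensional subspaces. They reduced the problem to block sparsity, introduced the block restricted isometry property (RIP), and proved that a mixed $\ell_2/\ell_1$ program is robust under this property. Their paper ends by proposing an extension to infinite unions of infinite-dimensional subspaces. The logarithmic cost is the main obstacle, since it diverges with the size of the union.

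Earlier work covers parts of this problem. For finitely many shift-invariant subspaces, and for multiband signals below a known maximal frequency, there are concrete sampling and recovery methods \cite{ME09,E09,ME10}. The robust guarantees for the systems of \cite{ME10,T10} use a rate that grows with the logarithm of the frequency range. For countable unions, Lu and Do \cite{LD08} prove the existence of invertible samplers, but invertibility does not give a uniform stability bound. Unions parametrized by unknown delays are treated in \cite{GE10}. The algorithm of \cite{B11} applies to general unions, provided that a stable sampler and a projection onto the union are supplied. Closest to our aim are the universal sampling sets of Olevskii and Ulanovskii \cite{OU08} and of Matei and Meyer \cite{MM10}. These work for every compact spectrum of small enough measure, wherever it lies. Their stability constants depend on the spectrum, and Section~\ref{sec:app} shows that this is unavoidable with point samples.

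Here we show that the logarithmic cost can be moved entirely from the rate of the sampler to its memory. We consider countably many shift-invariant subspaces, of which $k$ are active. Our first contribution is a sampler that is uniformly stable on this infinite union at any rate above $2k$. It processes the $i$th subspace in windows of length proportional to $\log(e+i/k)$. We prove matching lower bounds on the rate and on the order of the memory. We then drop sparsity. With longer windows, one sampler serves all signals whose coefficient array has rank at most $k$, which form an uncountable union.

The usual proof of the RIP does not apply in this setting. Short windows contain a bounded amount of randomness, yet they interact with infinitely many longer ones. We instead add the window lengths one at a time, and replace the part of the sampler not yet drawn by its model in free probability. The theorem of \cite{BCSH24}, which completes that of \cite{BBH23}, controls each step. A transportation inequality \cite{Ta96} then charges the choice of each subspace only to the windows that are long enough to absorb it.

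Our second contribution is efficient recovery at any rate above $2k$. We design a sampler from which each component can be decoded separately, without searching for the other active components and without a bound on their indices. The design uses the redistribution idea of Alon, Edmonds and Luby \cite{AEL95}; see \cite{GLR10} for related constructions over the reals. The added ingredient is an infinite family of hopping sequences in which every sequence is protected, on its own time scale, from all the others.

Section~\ref{sec:union} sets up the model, and Section~\ref{sec:nec} derives necessary conditions. The stable samplers are constructed in Section~\ref{sec:random}. Section~\ref{sec:alg} treats efficient recovery, and Section~\ref{sec:app} applies the results to analog signals.

We write $\|\cdot\|_2$ for Euclidean norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The spectrum of $A$ is $\spec A$, the Hausdorff distance is $d_H$, and $\otimes$ is the Kronecker product. Logarithms are natural unless marked otherwise. The letter $C$ denotes an absolute constant, and $C_\eps$ a constant that depends only on $\eps$. Both may change from line to line.

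\section{Infinite Unions of Subspaces}
\label{sec:union}

\subsection{Signal Model}

Let $\phi_1,\phi_2,\ldots\in L_2(\RR)$ be real functions whose integer shifts are jointly orthonormal. We consider signals
\begin{equation}
\label{eq:model}
x=\sum_{i\ge1}\sum_{t\in\ZZ}\bc[i](t)\,\phi_i(\cdot-t).
\end{equation}
The real sequence $\bc[i]\in\ell_2(\ZZ)$ is called \emph{channel} $i$. It plays the role of a block in \cite{EM09}, except that both the length and the number of blocks are now infinite. We set
\[
\|\bc\|_2^2=\sum_i\|\bc[i]\|_2^2=\|x\|_2^2,\qquad \|\bc\|_{2,\I}=\sum_i\|\bc[i]\|_2 .
\]
We call $\bc$ \emph{block $k$-sparse} if at most $k$ channels are nonzero. We write $\bc^k$ for the result of keeping the $k$ channels of largest norm. The \emph{rank} of $\bc$, defined when $\|\bc\|_2<\infty$, is the dimension of the span of the sequences $\bc[i]$. A block $k$-sparse array has rank at most $k$.

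\subsection{Sampling Model}

\begin{definition}
A sampler of rate $R$ is a family of bounded linear maps $D_i:\ell_2(\ZZ)\to\ell_2(\ZZ)$. Its output is
\[
\by=D\bc=\sum_i D_i\bc[i],
\]
and the sample $\by(\nu)$ is assigned to time $\nu/R$. The sampler has memory $\mu_i$ on channel $i$ if the entry $D_i(\nu,t)$ vanishes whenever $|\nu/R-t|>\mu_i$.
\end{definition}

Finite memory on each channel is what gives the rate a meaning. Without it, all the channels could be interleaved into one sequence. In the sparse model, delaying channel $i$ by $\lceil\mu_i\rceil$ makes the sampler causal in the coefficients, and preserves both norms and sparsity. Like a point evaluation, a sample need not be a bounded functional on all of $L_2$. It will be bounded on each subspace of the union.

Following \cite{LD08,EM09}, we call $D$ \emph{stable} on a set of signals if there are $0<\alpha\le\beta<\infty$ with
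\begin{equation}
\label{eq:stable}
\alpha\|\bc-\bc'\|_2^2\le\|D\bc-D\bc'\|_2^2\le\beta\|\bc-\bc'\|_2^2
\end{equation}
for all $\bc,\bc'$ in the set. The stability ratio is $\kappa=\beta/\alpha$.

\subsection{Problem Formulation and Main Results}

We address three questions.
\begin{enumerate}
\item At which rates can the infinite union be sampled stably?
\item How much memory does this require?
\item Can recovery be efficient and robust at these rates?
\end{enumerate}
Table~\ref{tab} lists the answers. The lower bounds are in Proposition~\ref{prop:nec}.

\begin{table}[h]
\caption{Samplers of rate at most $(2+\eps)k$. Implied constants depend only on $\eps$.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Theorem~\ref{thm:sparse} & Theorem~\ref{thm:rank} & Theorem~\ref{thm:alg}\\ \hline
Signals & block $k$-sparse & rank at most $k$ & block $k$-sparse\\ \hline
Memory $\mu_i$ & $O(\log(e+i/k))$ & $O((i+k)\log^4(i+k))$ & $O(k^4\log(2ki))$\\ \hline
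Ratio $\kappa$ & $O(1)$ & $O(1)$ & $O(k)$\\ \hline
Efficient decoder at this rate & not provided & not provided & linear programming\\ \hline
\end{tabular}
\end{table}

\section{Necessary Conditions for Stability}
\label{sec:nec}

We call a sampler \emph{periodic} if, for some positive integers $P$ and $n$, shifting every channel by $P$ shifts the output by $n$. Filter banks followed by uniform sampling have this form.

\begin{proposition}
\label{prop:nec}
Let $D$ be a sampler of rate $R$ that is stable, with ratio $\kappa$, on the block $k$-sparse signals.
\begin{enumerate}
\item $D$ is not periodic, even if infinite memory is allowed.
\item If every $\mu_i$ is finite, then $R\ge2k$.
\item If $m$ channels have memory at most $\mu$, then
\begin{equation}
\label{eq:lower}
\lfloor m/k\rfloor\le4(1+2\sqrt\kappa)^{(4R\mu+2)/k}.
\end{equation}
\item If, in addition to the assumption in 3), $D$ is stable on the signals of rank at most one, then $m\le2R\mu+1$.
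\end{enumerate}
\end{proposition}

Thus, for $R=O(k)$ and bounded $\kappa$, the largest memory among the first $m$ channels grows at least like $\log(m/k)$. Part 3) is the familiar volume argument of compressed sensing; compare \cite{BD09,DIPW10}.

\begin{proof}
Suppose that $D$ is periodic, and consider inputs supported on the multiples of $P$. In the Fourier domain, $D_i$ multiplies such an input by a vector function $a_i(\omega)\in\mathbb{C}^n$. Apply (\ref{eq:stable}) with the same sequence placed on channel $i$ and on channel $i'$, and also with $\bc'=0$. For almost every $\omega$ and all $i\ne i'$ we get $\|a_i(\omega)\|_2^2\le\beta$ and $\|a_i(\omega)-a_{i'}(\omega)\|_2^2\ge2\alpha$. A ball in $\mathbb{C}^n$ contains no infinite separated set, which proves 1).

For 2), let $\mu=\max_{i\le2k}\mu_i$. The signals on the first $2k$ channels and the times $1,\ldots,T$ form a space of dimension $2kT$. It is mapped injectively to at most $R(T+2\mu)+1$ samples. Now let $T\to\infty$.

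For 3) and 4), consider signals supported at time $0$ on the $m$ given channels. They affect at most $n=2R\mu+1$ samples. They have rank at most one, so 4) follows. For 3), we may assume $m\ge k$. Form $k$ disjoint groups of $q=\lfloor m/k\rfloor$ channels, and place a one on a single channel of each group. A greedy choice gives at least $q^k/(2^kq^{k/2})=(q/4)^{k/2}$ such signals, any two differing in more than $k/2$ groups. Their images have norm at most $\sqrt{\beta k}$ and mutual distances at least $\sqrt{\alpha k}$. Comparing volumes gives $(q/4)^{k/2}\le(1+2\sqrt\kappa)^n$, which is (\ref{eq:lower}).
\end{proof}

\section{Stable Sampling With Random Matrices}
\label{sec:random}

\subsection{Block RIP for Infinitely Many Channels}

\begin{theorem}
\label{thm:sparse}
Let $s\ge1$ be an integer, $R\ge s$ and $0<\eps<1$. There is a sampler of rate at most $R$, with memory $\mu_i\le C\eps^{-5}\log(e+i/s)$, such that every block $s$-sparse $\bc$ satisfies
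\begin{equation}
\label{eq:rip}
\Big[\big(1-\sqrt{s/R}\big)^2-\eps\Big]\|\bc\|_2^2\le\|D\bc\|_2^2\le\Big[\big(1+\sqrt{s/R}\big)^2+\eps\Big]\|\bc\|_2^2 .
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:rank}
For the same $s,R,\eps$, there is a sampler of rate at most $R$, with memory $\mu_i\le C_\eps(i+s)\log^4(i+s)$, such that (\ref{eq:rip}) holds for every $\bc$ of rank at most $s$.
\end{theorem}

Taking $s=2k$ and $\eps$ small gives stability at every rate $R>2k$. Up to $\eps$, the constants in (\ref{eq:rip}) are the Marchenko--Pastur edges. These are the constants that a large Gaussian matrix attains on $s$ channels fixed in advance.

For $s=2k$, $R=60k$ and $\eps=0.01$, the block RIP constant is below $\sqrt2-1$. The $\ell_2/\ell_1$ guarantees of \cite{EM09} then apply to every finite set of channels and times, with the same constants for all such sets.

\subsection{Construction}

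We work with complex sequences. A real sequence is turned into a complex one by pairing consecutive entries, and each complex sample is read as two real samples. This preserves norms and rates, does not increase sparsity or rank, and doubles window lengths. A \emph{standard} matrix with $n$ rows has independent circular complex Gaussian entries of variance $1/n$.

Fix a large integer $L_*$, and put
\[
n_*=\lfloor RL_*\rfloor,\qquad \rho=sL_*/n_*\le1 .
\]
We divide the channels into finite consecutive groups, called levels $j=0,1,\ldots$. Level $j$ has the parameters
\[
L_j=2^{e_j}L_*,\qquad n_j=2^{e_j}n_* ,
\]
where $0\le e_0<e_1<\cdots$ are integers. Each channel $i$ of level $j$ receives an independent standard $n_j\times L_j$ matrix $G_i$. For every integer $a$, the map $D_i$ applies $G_i$ to the input window $[aL_j,(a+1)L_j)$ and writes the result to the output window $[an_j,(a+1)n_j)$. The rate is $n_*/L_*\le R$. In real time units the memory is at most $2L_j$.

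Let $V$ be a real matrix with $s$ columns and rows $v_1^T,v_2^T,\ldots$, finitely many of them nonzero, such that $V^TV\preceq I$. Define
\begin{equation}
\label{eq:X}
X_j(V)=I_{L_j/L_{j-1}}\otimes X_{j-1}(V)+\sum_{i\text{ in level }j}G_i\otimes v_i^T,\qquad
\Sigma_j(V)=I-\sum_{i\text{ in levels }\le j}v_iv_i^T .
\end{equation}
For $j=0$ the first term of $X_j$ is zero, and we put $\Sigma_{-1}=I$. The matrix $X_j$ has size $n_j\times sL_j$. We write $X(V)$ and $\Sigma(V)$ for the values at any level $j$ beyond which $V$ vanishes. The quantities used below do not depend on this choice.

Suppose that $V^TV=I$ and $\bc[i]=\sum_aV(i,a)x_a$. Then $\|\bc\|_2^2=\sum_a\|x_a\|_2^2$, and on each window of level $j$ the samples are obtained by applying $X_j(V)$ to $(x_1,\ldots,x_s)$. So we must bound the singular values of $X(V)$, uniformly in $V$.

For an $n\times sL$ matrix $X$ with $sL/n=\rho$, let
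\[
H(X)=\begin{pmatrix}I_n&X\\X^*&0\end{pmatrix},\qquad
\Lambda_*=\{1\}\cup\big\{\lambda\in\RR:(1-\sqrt\rho)^2\le\lambda^2-\lambda\le(1+\sqrt\rho)^2\big\}.
\]
The eigenvalues of $H(X)$ are $1$, repeated $n-sL$ times, and the two roots of $\lambda^2-\lambda=\sigma^2$ for each singular value $\sigma$ of $X$. Put
\[
\dev(V)=d_H\big(\spec H(X(V)),\Lambda_*\big).
\]
Suppose that $\dev(V)\le\eps/10$. Each nonpositive root is then within $\eps/10$ of a point of $\Lambda_*\cap[-1.6,0]$. Hence each $\sigma^2$ is within $\eps/2$ of the interval $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. Also $s/R\le\rho\le(1+1/L_*)s/R$, so replacing $\rho$ by $s/R$ moves the endpoints by at most $2/L_*$. For $L_*\ge4/\eps$, it therefore suffices to prove
\begin{equation}
\label{eq:goal}
\EE\sup_V\dev(V)\le\eps/100 ,
\end{equation}
where $V$ ranges over the relevant matrices with $V^TV=I$. By Markov's inequality, the sampler then satisfies (\ref{eq:rip}) with probability at least $0.9$.

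\subsection{Comparison With the Free Model}

We use the following result of Bandeira, Cipolloni, Schr\"oder and van Handel.

\begin{proposition}[\cite{BCSH24}]
\label{prop:free}
Let $Y=A_0+\sum_{a\ge1}g_aA_a$, where the $A_a$ are finitely many $N\times N$ Hermitian matrices and the $g_a$ are independent standard real Gaussians. Let $Y_{\rm free}=A_0\otimes1+\sum_{a\ge1}A_a\otimes s_a$, where the $s_a$ are free standard semicircular elements. Put
\[
\sigma^2=\Big\|\sum_{a\ge1}A_a^2\Big\|,\qquad v^2=\sup_{\|M\|_F\le1}\sum_{a\ge1}|\tr(A_aM)|^2 .
\]
Then, for all $u\ge0$,
\[
\prob\Big(d_H(\spec Y,\spec Y_{\rm free})>C(v\sigma)^{1/2}(\log N)^{3/4}+Cvu\Big)\le e^{-u^2}.
\]
\end{proposition}

In \cite{BCSH24} the coefficient of $u$ is a parameter $\sigma_*\le v$. We also need two standard facts \cite{HT05,HRS07,BBH23}. First, $\|Y_{\rm free}-A_0\otimes1\|\le2\sigma$. Second, for $\operatorname{Im}\zeta>0$ the equation
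\begin{equation}
\label{eq:dyson}
M^{-1}=\zeta I-A_0-\sum_{a\ge1}A_aMA_a
\end{equation}
has a unique solution $M(\zeta)$ with negative definite imaginary part. The function $N^{-1}\tr M(\zeta)$ is the Cauchy transform of a probability measure whose support is $\spec Y_{\rm free}$.

Let $X$ be a fixed $n\times sL$ matrix with $sL/n=\rho$, and let $\Sigma$ be a real $s\times s$ matrix with $0\preceq\Sigma\preceq I$. Put $W(\Sigma)=G\,(I_L\otimes\Sigma^{1/2})$, where $G$ is standard of size $n\times sL$. We denote by $\Lambda(X,\Sigma)$ the spectrum of the free model of $H(X+W(\Sigma))$.

\begin{proposition}
\label{prop:Lambda}
The sets $\Lambda(X,\Sigma)$ have the following properties.
\begin{enumerate}
\item With probability at least $1-e^{-u^2}$,
\[
d_H\big(\spec H(X+W(\Sigma)),\Lambda(X,\Sigma)\big)\le Cn^{-1/5}+Cun^{-1/2}.
\]
\item $\Lambda(I_r\otimes X,\Sigma)=\Lambda(X,\Sigma)$ for every integer $r\ge1$.
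\item $d_H(\Lambda(X,\Sigma),\spec H(X))\le2\|\Sigma\|^{1/2}$, and $\Lambda(0,I)=\Lambda_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
By circularity of the entries, the map $M\mapsto\sum_{a\ge1}A_aMA_a$ for $H(X+W(\Sigma))$ is
\begin{equation}
\label{eq:cov}
\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}\mapsto
\frac1n\begin{pmatrix}\tr\big((I_L\otimes\Sigma)M_{22}\big)I_n&0\\0&\tr(M_{11})\,I_L\otimes\Sigma\end{pmatrix}.
\end{equation}
Taking $M=I$ and using $sL\le n$ gives $\sigma^2\le\|\Sigma\|$. For $\Sigma=I$ the $A_a$, $a\ge1$, are orthogonal with squared Frobenius norm $1/n$. For general $\Sigma$ they are multiplied on both sides by one contraction. Hence $v^2\le1/n$. This proves 1) and the first claim in 3).

For 2), permute coordinates so that $H(I_r\otimes X)$ becomes $I_r\otimes H(X)$. Replacing $M$ by $I_r\otimes M$ multiplies both traces in (\ref{eq:cov}) by $r$, and $n$ is multiplied by $r$ as well. So $I_r\otimes M(\zeta)$ solves the enlarged equation (\ref{eq:dyson}). By uniqueness the two Cauchy transforms agree, and so do the two spectra.

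Finally, by 2) the set $\Lambda(0,I)$ is unchanged when $n$ and $L$ are multiplied by $r$. As $r\to\infty$, the squared singular values of $W(I)$ converge in Hausdorff distance, in probability, to $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$. This follows from the Marchenko--Pastur and Bai--Yin theorems \cite{BS10}. Together with 1), it gives $\Lambda(0,I)=\Lambda_*$.
\end{proof}

Property 2) lets us pass to longer windows without any error. In the next proposition, the union bound at level $j$ therefore involves only the rows of $V$ up to that level.

\begin{proposition}
\label{prop:chain}
Let $\mathcal V$ be a family of matrices $V$ as in (\ref{eq:X}). Suppose that the submatrix formed by the rows in levels $0,\ldots,j$ takes at most $N_j$ values over $\mathcal V$. Then
\[
\EE\sup_{V\in\mathcal V}d_H\big(\Lambda(X(V),\Sigma(V)),\Lambda_*\big)\le CL_*^{-1/5}+C\sum_{j\ge0}\sqrt{\frac{\log N_j}{n_j}} .
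\]
\end{proposition}

\begin{proof}
Put $\Lambda_j(V)=\Lambda(X_j(V),\Sigma_j(V))$ and $\Lambda_{-1}=\Lambda_*$, and let $a_j(V)=d_H(\Lambda_j(V),\Lambda_{j-1}(V))$. Fix $V$ and condition on the levels below $j$. Write (\ref{eq:X}) as $X_j=\tilde X+Z$, where $\tilde X$ is the first term. The matrix $Z$ is distributed as $W(\Sigma_{j-1}-\Sigma_j)$. Draw an independent matrix $W'$ distributed as $W(\Sigma_j)$, so that $Z+W'$ is distributed as $W(\Sigma_{j-1})$.

We apply part 1) of Proposition~\ref{prop:Lambda} twice to $\spec H(\tilde X+Z+W')$. Conditionally on $Z$, this set is close to $\Lambda_j(V)$. Without conditioning on $Z$, it is close to $\Lambda(\tilde X,\Sigma_{j-1})$, which equals $\Lambda_{j-1}(V)$ by parts 2) and 3). Thus
\[
\prob\big(a_j(V)>Cn_j^{-1/5}+Cun_j^{-1/2}\big)\le2e^{-u^2}.
\]
The variable $a_j(V)$ depends on $V$ only through its rows in levels $0,\ldots,j$. A union bound followed by integration of the tail gives
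\[
\EE\max_Va_j(V)\le Cn_j^{-1/5}+C\sqrt{(\log N_j)/n_j}.
\]
Sum over $j$, using the triangle inequality and $n_j\ge2^jL_*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

Take $e_j=j$. Assign channel $i$ to the lowest level $j(i)$ for which $\log(1+i/s)\le2^{j(i)}$. The memory is then at most $4L_*\log(e+i/s)$. For a set $S$ of $s$ channels, let $\dev(S)=\dev(V)$, where the columns of $V$ are the coordinate vectors of $S$ in increasing order. By monotone convergence, it suffices to prove (\ref{eq:goal}) for the sets $S$ contained in levels $0,\ldots,J$, with a bound independent of $J$.

Proposition~\ref{prop:chain} cannot be applied to all these sets directly, because its terms would not decay with $j$. In the first part we apply it only to the choice of how many channels lie in each level. In the second part we account for which channels are chosen.

\emph{Part I: The number of channels in each level.}
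Let $\Gamma=(\Gamma_0,\ldots,\Gamma_J)$, where $\Gamma_j$ is a list of $s$ matrices of size $n_j\times L_j$. We regard $\Gamma$ as a sampler with $s$ channels in each level. Let $F(\Gamma)$ be the largest value of $\dev$ over the sets that consist of the first $k_j$ channels of each level $j$, with $\sum_jk_j=s$.

Let $\Gamma'$ consist of independent standard matrices. Proposition~\ref{prop:chain} applies with $N_j=(s+1)^{j+1}$ and $\Sigma(V)=0$. Since $n_j\ge2^jsL_*$,
\begin{equation}
\label{eq:EF}
\EE F(\Gamma')\le CL_*^{-1/5}.
\end{equation}
The spectrum of a Hermitian matrix is $1$-Lipschitz in the operator norm. Also $\|I\otimes A\|=\|A\|$ and $\|[A_1\ \cdots\ A_s]\|^2\le\sum_a\|A_a\|^2$. Consequently, for any two lists,
\begin{equation}
\label{eq:lip}
|F(\Gamma)-F(\Gamma')|^2\le\sum_j\|\Gamma_j-\Gamma'_j\|_F^2 .
\end{equation}

\emph{Part II: The identities of the channels.}
We bound the effect of a data-dependent choice by its entropy, in the spirit of \cite{RZ20}, and use the sequential coupling of \cite{M96,Ta96}. Let $S^*$ be the random set that maximizes $\dev(S)$, with ties broken by a fixed order. Let $S^*_{\le j}$ be its part in levels $0,\ldots,j$, and let $h_j$ be the Shannon entropy of $S^*_{\le j}$.

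Form $\Gamma_j$ by listing the matrices $G_i$ of the level-$j$ channels of $S^*$ in increasing order, and completing the list with independent standard matrices. Then $\dev(S^*)\le F(\Gamma)$.

If the same recipe is applied to a fixed set $T$, the lists are exactly standard. Hence, given the event $S^*_{\le j}=T$, of probability $p_T$, the law of $(\Gamma_0,\ldots,\Gamma_j)$ has density at most $1/p_T$ relative to the standard law. By convexity, its unconditional relative entropy is at most $\sum_Tp_T\log(1/p_T)=h_j$. By the chain rule, the relative entropy of $\Gamma_j$ given $\Gamma_0,\ldots,\Gamma_{j-1}$ is also at most $h_j$ on average.

Talagrand's inequality \cite{Ta96} states that a law with relative entropy $h$ with respect to $\mathcal N(0,b^2I)$ can be coupled to that Gaussian with mean squared distance at most $2b^2h$. At level $j$ the real coordinates have variance $b^2=1/(2n_j)$. For $j=0,1,\ldots,J$ in turn, couple the conditional law of $\Gamma_j$ to a standard list $\Gamma_j'$. Each $\Gamma'_j$ is standard given the past, so the lists $\Gamma'_j$ are independent. Moreover, $\EE\|\Gamma_j-\Gamma_j'\|_F^2\le h_j/n_j$. From (\ref{eq:EF}) and (\ref{eq:lip}),
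\begin{equation}
\label{eq:transport}
\EE\dev(S^*)\le CL_*^{-1/5}+\Big(\sum_j\frac{h_j}{n_j}\Big)^{1/2}.
\end{equation}

To bound $h_j$, let $w_i=(1+i/s)^{-2}$, so that $\sum_iw_i\le s$. Consider the distribution on subsets $T$ of levels $0,\ldots,j$ that is proportional to $\prod_{i\in T}w_i$. Its normalizing constant is at most $\prod_i(1+w_i)\le e^s$. Entropy is at most cross-entropy, so
\[
h_j\le s+2\,\EE\sum_{i\in S^*_{\le j}}\log(1+i/s)\le s+2\,\EE\sum_{i\in S^*_{\le j}}2^{j(i)} .
\]
Channel $i$ appears only in the terms with $j\ge j(i)$. Since $n_j=2^jn_*$ and $|S^*|=s$,
\[
\sum_j\frac{h_j}{n_j}\le\frac{2s}{n_*}+\frac{4s}{n_*}\le\frac6{L_*}.
\]
Thus (\ref{eq:transport}) is at most $CL_*^{-1/5}$. Choosing $L_*=\lceil C\eps^{-5}\rceil$ gives (\ref{eq:goal}). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rank}}

Let levels $0,\ldots,j$ consist of the first $m_j=2^js$ channels. Let $2^{e_j}$ be the least power of two that is at least $m_j\log^4(em_j)$. The memory is then at most $CL_*(i+s)\log^4(i+s)$.

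Fix $0<\delta<1/2$, and let $V^TV=I$, with finitely many nonzero rows. Obtain $V'$ by rounding each entry in row $i$ of $(1-\delta)V$ to the nearest multiple of $\delta/(i^2\sqrt s)$. Row $i$ moves by at most $\delta/(2i^2)$, so the rounding error has operator norm at most $\delta$. The singular values of $V'$ lie in $[1-2\delta,1]$, and hence $0\preceq\Sigma(V')\preceq4\delta I$.

For the family of all such $V'$ we have $\log N_j\le sm_j\log(4m_j^3/\delta)$. Therefore
\[
\frac{\log N_j}{n_j}\le\frac{C\log(e/\delta)}{L_*(j+1)^3}.
\]
Proposition~\ref{prop:chain} and part 3) of Proposition~\ref{prop:Lambda} give
\[
\EE\sup_{V'}\dev(V')\le CL_*^{-1/5}+C\sqrt{\log(e/\delta)/L_*}+4\sqrt\delta .
\]
The matrix $X(V)$ is linear in $V$, and $\|X(V)\|\le3+\dev(V)$. It follows that
\[
\dev(V)\le\dev(V')+\delta\big(3+\dev(V)\big)+\delta\sum_i\frac{\|G_i\|}{2i^2}.
\]
We have $\EE\|G_i\|\le C$, because $L_j\le n_j$. Choosing $\delta$ small and then $L_*$ large, both in terms of $\eps$ alone, gives (\ref{eq:goal}).

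This proves (\ref{eq:rip}) for arrays of rank at most $s$ with finitely many nonzero channels. For a general $\bc$ of rank at most $s$, every restriction to finitely many channels also has rank at most $s$. The upper bound in (\ref{eq:rip}) shows that $\sum_iD_i\bc[i]$ converges, and both bounds pass to the limit. \hfill$\square$

\section{Efficient Recovery Algorithm}
\label{sec:alg}

\subsection{Robust Recovery of Each Channel}

No algorithm can inspect infinitely many channels. We therefore ask for a decoder that can be pointed at any one channel, and whose cost does not depend on where the other active channels are.

\begin{theorem}
\label{thm:alg}
Let $k\ge1$ and $0<\eps<1$. There is a sampler of rate at most $(2+\eps)k$, with $\|D_i\|\le1$ and $\mu_i\le C_\eps k^4\log(2ki)$, and a decoder with the following properties.
\begin{enumerate}
\item For any $i$, the decoder computes an estimate $\hat\bc[i]$ window by window. Given the description of $D_i$, each window takes $C_\eps k^4\log(2ki)$ arithmetic operations and at most $C_\eps$ linear programs with that many variables and constraints.
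\item If $\by=D\bc+\bz$, with $\|\bc\|_{2,\I}<\infty$ and $\bz\in\ell_2(\ZZ)$, then every set $T$ of at most $k$ channels satisfies
\begin{equation}
\label{eq:err}
\Big(\sum_{i\in T}\|\hat\bc[i]-\bc[i]\|_2^2\Big)^{1/2}\le C_\eps\Big(k^{-1/2}\|\bc-\bc^k\|_{2,\I}+\|\bz\|_2\Big).
\end{equation}
\end{enumerate}
\end{theorem}

The right-hand side has the same form as in \cite[Theorem 2]{EM09}. For a block $k$-sparse signal without noise, every channel is recovered exactly. Viewing $D\bc'$ as a noisy version of $D\bc$ then gives (\ref{eq:stable}) with $\alpha\ge1/C_\eps$. The bound $\|D_i\|\le1$ gives $\beta\le2k$.

To estimate the whole signal, decode the first $m\ge2k$ channels and keep the $2k$ estimates of largest norm. Suppose that these $m$ channels contain the support of $\bc^{2k}$. Let $T$ be the union of that support and the retained set. The total error is at most $2\|(\hat\bc-\bc)_T\|_2+3\|\bc-\bc^{2k}\|_2$. Since $|T|\le4k$ and $\|\bc-\bc^{2k}\|_2\le k^{-1/2}\|\bc-\bc^k\|_{2,\I}$, it obeys the bound in (\ref{eq:err}). The number $m$ can be chosen after the samples have been taken.

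\subsection{Two Building Blocks}

The first building block is error correction by $\ell_1$ regression \cite{CT05}. By Kashin's theorem \cite{K77}, there is $\gamma=\gamma(\eps)\in(0,1]$ with the following property. Whenever $\Delta\ge(1+\eps)d$, some $\Delta\times d$ matrix $E$ with orthonormal columns satisfies
\begin{equation}
\label{eq:kashin}
\|Eu\|_1\ge\gamma\sqrt\Delta\,\|u\|_2\quad\text{for all }u\in\RR^d.
\end{equation}
A random choice of $E$ works with high probability. We put $\theta=\gamma^2/16$.

\begin{proposition}
\label{prop:l1}
Let $E$ be as above, let $\hat w=Eu+e$, and let $\hat u$ minimize $\|\hat w-Eu'\|_1$ over $u'$. For every set $K$ that omits at most $\theta\Delta$ coordinates,
\[
\|\hat u-u\|_2\le4\gamma^{-1}\Delta^{-1/2}\|e_K\|_1 .
\]
\end{proposition}

\begin{proof}
Let $f=E(\hat u-u)$. From $\|e-f\|_1\le\|e\|_1$ we get $\|f\|_1-2\|f_{K^c}\|_1\le2\|e_K\|_1$. By Cauchy--Schwarz, $\|f_{K^c}\|_1\le(\gamma/4)\sqrt\Delta\|\hat u-u\|_2$. Now apply (\ref{eq:kashin}).
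\end{proof}

The second building block assigns infinitely many channels to finitely many addresses. It is an infinite, multiscale version of the codes used in superimposed coding \cite{KS64}. The proof uses the method of pessimistic estimators \cite{R88}.

\begin{proposition}
\label{prop:hop}
Let $M\ge2$, and let $F_i$ be the least power of two that is at least $M\log_2(2(M+1)i^2)$. There are $F_i$-periodic sequences $p_i:\ZZ\to\{1,\ldots,M\}$ with the following property. For all $i\ne i'$, the sequences $p_i$ and $p_{i'}$ agree on at most a fraction $4/M$ of every window $[aF_i,(a+1)F_i)$, $a\in\ZZ$. The sequence $p_i$ is computable in time polynomial in $i$ and $M$.
\end{proposition}

\begin{proof}
The windows of a later sequence are unions of windows of an earlier one. So it suffices to construct one period of $p_i$, given $p_1,\ldots,p_{i-1}$, such that the bound holds on every window of every $i'<i$.

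We choose the values of $p_i$ in order. Give each $i'<i$ the weight
\[
(2i'^2)^{-1}\,2^{a}\,(1+2/M)^{-b},
\]
where $b$ is the number of steps taken in the current window of $i'$, and $a$ is the number of agreements with $p_{i'}$ among them. Both counts return to zero when a new window of $i'$ begins. At each step, choose the address for which the earlier sequences now using it have the least total weight. These sequences carry at most a fraction $1/M$ of the total.

One step therefore multiplies the total weight by at most $(M+1)/(M+2)$. The resets then add at most $\sum_{i'}(2i'^2)^{-1}<1$. By induction, the total is at most $M+2$ before each step, and at most $M+1$ just after it. At the end of a window of $i'$ this gives
\[
a\le\log_2\big(2(M+1)i'^2\big)+F_{i'}\log_2(1+2/M)\le4F_{i'}/M .\qedhere
\]
\end{proof}

\subsection{The Sampler and the Decoder}

It is enough to reach the rate $(2+C\eps)k$ when $1/\eps$ is an integer. Let $\lambda_0=\lceil2/(\theta\eps^2)\rceil$ and $k_0=(\lambda_0+1)/\eps$.

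We may assume that $k\ge k_0$. Otherwise, split each channel into $k_0$ channels according to the residue of $t$ modulo $k_0$, and use the result for sparsity $kk_0$. The rate per original time unit is unchanged. The gains, memories and error bounds change by factors that depend only on $k_0$, and rescaling restores $\|D_i\|\le1$.

Let $q$ be the least power of two that is at least $16k/\theta$, and put
\[
M=q+1,\qquad U=\lceil\lambda_0M/k\rceil,\qquad \lambda=kU/M,\qquad r=\lfloor(1+\eps)\lambda\rfloor+1 .
\]
Then $\lambda_0\le\lambda\le\lambda_0+1$ and $U\le M$, and both $U$ and $r$ are at most $C_\eps$. Divide the positions $1,\ldots,M$ into $\lceil M/U\rceil$ \emph{buckets} of at most $U$ positions. Let $B$ be a real $2r\times U$ Vandermonde matrix with nodes $1,\ldots,U$, scaled so that $\|B\|=1$. It is injective on every set of at most $2r$ coordinates, and its size is bounded. Hence
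\begin{equation}
\label{eq:B}
\|a\|_2\le C_\eps\|Ba\|_2\quad\text{for all $2r$-sparse }a\in\RR^U.
\end{equation}

The group $\mathrm{PGL}_2(q)$ has $Q=q^3-q$ elements. It acts on the $M$ points of the projective line, and is transitive on ordered triples of distinct points. Divide time into \emph{frames} of length $Q/\eps$, and divide each frame into $(1+\eps)Q/\eps$ \emph{slots}. Label the slots of a frame by group elements, using each element equally often. A window of channel $i$ consists of $F_i$ frames, aligned as in Proposition~\ref{prop:hop}. We denote its number of slots by $\Delta_i$.

The sampler has three stages.
\begin{enumerate}
\item Each window of $\bc[i]$ is encoded by a matrix $E_i$ satisfying (\ref{eq:kashin}). This produces one number $w_i(\tau)$ for each slot $\tau$, with $\|w_i\|_2=\|\bc[i]\|_2$.
\item In frame $f$, channel $i$ has the address $p_i(f)$. In a slot $\tau$ of this frame with label $g$, the number $w_i(\tau)$ is added to position $g(p_i(f))$.
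\item In each slot, the content of each bucket, padded with zeros if necessary, is multiplied by $B$.
\end{enumerate}
Clearly $\|D_i\|\le1$, and $\mu_i\le F_iQ/\eps\le C_\eps k^4\log(2ki)$. Since $\lambda\ge1/\eps$ and $k\ge\lambda/\eps$, the rate is
\[
(1+\eps)\,2r\lceil M/U\rceil\le2(1+\eps)^2(1+2\eps)k .
\]

To decode a window of channel $i$, we take in each slot $\tau$ the samples of the bucket that contains this channel. We find the $r$-sparse vector that fits them best in least squares, by trying the boundedly many supports. Let $\hat w_i(\tau)$ be its entry at the position of channel $i$. The estimate on the window is a solution of
\begin{equation}
\label{eq:lp}
\min_u\|\hat w_i-E_iu\|_1 .
\end{equation}
This establishes the first claim of Theorem~\ref{thm:alg}.

\subsection{Proof of the Error Bound}

Let $S$ be the support of $\bc^k$. Call a slot \emph{clean} for $i\in T$ if both of the following hold:
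\begin{itemize}
\item no other channel of $S\cup T$ has the address of $i$;
\item the channels of $S$ occupy at most $(1+\eps)\lambda$ other positions in the bucket of $i$.
\end{itemize}
We first show that every window consists mostly of clean slots. We then sum the errors made on these slots.

\emph{Part I: Most slots are clean.}
Fix a window of channel $i$. By Proposition~\ref{prop:hop}, the first condition fails on at most a fraction $8k/M\le\theta/2$ of its slots.

For the second condition, fix a frame. The channels of $S$ use at most $k$ addresses other than that of $i$. Choose a slot of the frame uniformly, and condition on the position of $i$. Let its bucket have $U'\le U$ positions. By triple transitivity, each other address falls in this bucket with probability $\pi=(U'-1)/(M-1)\le U/M$. Two distinct ones both do so with probability at most $\pi^2$. The number of other positions occupied by $S$ therefore has mean and variance at most $\lambda$. By Chebyshev's inequality, it exceeds $(1+\eps)\lambda$ with probability at most $1/(\eps^2\lambda)\le\theta/2$.

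Thus at most $\theta\Delta_i$ slots of the window are not clean. The same estimates show that any fixed channel $i'\ne i$ shares a bucket with $i$ in at most $(U+4)\Delta_i/M$ slots of the window.

\emph{Part II: Summing the errors.}
Write $i'\sim_\tau i$ if $i'\ne i$ and the two channels share a bucket in slot $\tau$. Let $z_i(\tau)$ be the noise on the samples of the bucket of $i$. In a clean slot, the contribution of $S\cup\{i\}$ to this bucket is $r$-sparse, and its entry at the position of $i$ is $w_i(\tau)$. Treating the remaining channels as noise and using (\ref{eq:B}), we get
\[
|\hat w_i(\tau)-w_i(\tau)|\le C_\eps\Big(\|z_i(\tau)\|_2+\sum_{i'\notin S,\ i'\sim_\tau i}|w_{i'}(\tau)|\Big).
\]
For a window $W$ of channel $i\in T$, let $K(i,W)$ be its set of clean slots, and define
\[
b_0(i,W)=\Delta_i^{-1/2}\!\!\sum_{\tau\in K(i,W)}\!\!\|z_i(\tau)\|_2,\qquad
b_{i'}(i,W)=\Delta_i^{-1/2}\!\!\sum_{\tau\in K(i,W),\ i'\sim_\tau i}\!\!|w_{i'}(\tau)| .
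\]
By Proposition~\ref{prop:l1}, the error of (\ref{eq:lp}) on this window is at most $C_\eps\big(b_0(i,W)+\sum_{i'\notin S}b_{i'}(i,W)\big)$.

Regard $b_0$ and each $b_{i'}$ as vectors indexed by the pairs $(i,W)$. In a given slot, the channels of $T$ for which that slot is clean have distinct addresses. So at most $U$ of them lie in any one bucket. Cauchy--Schwarz and the last estimate of Part I now give
\[
\|b_0\|_2^2\le U\|\bz\|_2^2,\qquad \|b_{i'}\|_2^2\le\frac{U(U+4)}M\,\|\bc[i']\|_2^2 .
\]
By the triangle inequality, the left-hand side of (\ref{eq:err}) is at most
\[
C_\eps\Big(\|\bz\|_2+M^{-1/2}\sum_{i'\notin S}\|\bc[i']\|_2\Big).
\]
Since $M\ge k$, this proves Theorem~\ref{thm:alg}. \hfill$\square$

\section{Application to Analog Signal Models}
\label{sec:app}

\subsection{Multiband Signals With Unbounded Carriers}

Let $\mathcal M(N,\Omega)$ be the set of real signals in $L_2(\RR)$ whose spectrum lies in at most $N$ intervals of $[0,\infty)$ and their mirror images, with total two-sided measure at most $\Omega$. The intervals may lie anywhere. The Landau rate is $\Omega$. Even within a bounded frequency range, blind reconstruction from point samples needs the rate $2\Omega$, unless the Nyquist rate is smaller \cite{ME09}.

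Point samples cannot be stable on $\mathcal M(N,\Omega)$ if the number of points in a unit interval is bounded. To see this, fix a nonzero real Schwartz function $g$ with a sufficiently narrow spectrum. For widely spaced carriers $f$, the signals $g(t)\cos(2\pi ft)$ are orthogonal and have equal norms. Their sample sequences are dominated by one $\ell_2$ sequence, and so lie in a compact set. Hence two of them are arbitrarily close. Generalized samples avoid this obstruction.

\begin{corollary}
\label{cor:mb}
Let $R>2\Omega$ and $\eps>0$. There is a linear sampler $D$, taking at most $R$ samples per unit time, such that all distinct $x,x'\in\mathcal M(N,\Omega)$ satisfy
\[
\big(1-\sqrt{2\Omega/R}\big)^2-\eps\le\frac{\|Dx-Dx'\|_2^2}{\|x-x'\|_2^2}\le\big(1+\sqrt{2\Omega/R}\big)^2+\eps .
\]
For fixed $N,\Omega,R,\eps$, its memory on the subband coefficients at frequency $f$ is $O(\log(2+|f|))$.
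\end{corollary}

\begin{proof}
Fix $w>0$. Let the Fourier transform of $\phi_i$ be $(2w)^{-1/2}$ on $(i-1)w\le|f|<iw$, and zero elsewhere. The shifts of the $\phi_i$ by multiples of $1/(2w)$ form an orthonormal basis of $L_2(\RR)$. In this basis, every signal of $\mathcal M(N,\Omega)$ is block $k$-sparse with $k=\lfloor\Omega/(2w)\rfloor+2N$. Apply Theorem~\ref{thm:sparse} with time unit $1/(2w)$, rate $R/(2w)$ and $s=2k$. The ratio of $s$ to this rate tends to $2\Omega/R$ as $w\to0$, so a small enough $w$ gives the claim.
\end{proof}

The same reduction applies to Theorem~\ref{thm:alg}. At any rate above $2\Omega$, it yields a sampler from which any chosen subband can be recovered efficiently and robustly.

\subsection{Pulse Trains With Unknown Pulses}

\begin{corollary}
For every $R>2k$, one sampler of rate at most $R$ is stable on the set of all signals
\[
x=\sum_{a=1}^k\sum_{t\in\ZZ}x_a(t)\,g_a(\cdot-t),
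\]
where the sequences $x_a\in\ell_2(\ZZ)$ and the pulses $g_a\in L_2[0,1]$ are real and otherwise arbitrary. It has finite memory on each channel of a fixed orthonormal basis of $L_2[0,1]$, and its stability constants depend only on $R/k$.
\end{corollary}

\begin{proof}
Let $\phi_i$ be that basis. Then $\bc[i]=\sum_a\langle g_a,\phi_i\rangle x_a$, so $\bc$ has rank at most $k$. Apply Theorem~\ref{thm:rank} with $s=2k$.
\end{proof}

No smoothness of the pulses, and no separation between them, is required.

\section{Conclusion}

We studied signals that occupy $k$ out of countably many orthogonal shift-invariant subspaces. The infimum of the rates at which this union can be stably sampled, with finite memory on each channel, is $2k$. This is the value that uniqueness alone requires. The size of the union shows up only in the memory, which must grow logarithmically with the index of the subspace, and need not grow faster. The same rate suffices for the uncountable union of all rank-$k$ arrays. For the sparse model, recovery at any rate above $2k$ can also be made efficient and robust.

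Several questions remain. The sampler of Theorem~\ref{thm:alg} has larger memory and a larger stability ratio than that of Theorem~\ref{thm:sparse}. We do not know whether one sampler can have the advantages of both at rates close to $2k$. For the rank model, the memory bounds differ by a polylogarithmic factor when $i\ge k$, and we have no efficient decoder near the minimal rate. Finally, all three constructions use random matrices, and it would be useful to have deterministic versions that are simple to implement.

\end{document}
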